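\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,braket}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Sample Complexity Lower Bound\\
for Fidelity Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Yuen's theorem that estimating a
rank-$r$, dimension-$d$ quantum state to fidelity $1-\epsilon$ takes
$\Omega(rd/\epsilon)$ copies. The proof comes down to Markov's inequality for the
number of uniformly random points that land in a short interval.
\end{abstract}

\section{Background}

A \emph{fidelity tomography} algorithm performs an arbitrary joint measurement on
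$n$ copies of an unknown state $\rho$ on $\C^d$, promised to have rank at most $r$,
and outputs a description of a state $\sigma$, which may have any rank. It succeeds
if $F(\rho,\sigma)\geq 1-\epsilon$. Here $F$ is the squared fidelity, that is, the
maximum of $|\langle a|b\rangle|^2$ over purifications $\ket{a},\ket{b}$ of the two
states.

Haah et al.~\cite{haah} proved that this task needs $\Omega(rd/\epsilon)$ copies up
to a logarithmic factor, and Wright~\cite{wright} proved that it needs $\Omega(rd)$.
Yuen~\cite{yuen} obtained $\Omega(rd/\epsilon)$, which is now known to be
tight~\cite{psw,pstw}. His proof converts a mixed state algorithm into a pure state
algorithm, and relies on both the upper and the lower bound for pure state
tomography~\cite{bm}. Scharnhorst, Spilecki, and Wright~\cite{ssw} observed that the
lower bound of~\cite{bm} concerns only the expected fidelity, and used higher moments
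to extend it to algorithms that succeed with high probability. They also gave a second
proof of Yuen's theorem, based on Schur--Weyl duality, and strengthened it to an
$\Omega(rd/\delta^2)$ bound for error $\delta$ in trace distance. Nayak and
Zhou~\cite{nz} recover the trace distance bound, as a case of a more general result,
from Fisher information estimates and the van Trees inequality. There are related
approaches through channel tomography~\cite{cgoyz} and through cloning~\cite{jso}.

This note proves the fidelity bound directly, without a pure state tomography theorem,
representation theory, a packing, or an information inequality. The precise statement
is as follows.

\medskip\noindent\textbf{Theorem.} \emph{Let $d\geq 2$, $1\leq r\leq d$, and
$0<\epsilon<1$. If a fidelity tomography algorithm uses $n$ copies and succeeds with
probability at least $\gamma$ on every state of rank at most $r$, then
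\[
    n \;\geq\; \frac{\gamma-8\epsilon}{24}\cdot\frac{rd}{\epsilon}~.
\]
In particular, $n\geq rd/(144\epsilon)$ when $\gamma=2/3$ and $\epsilon\leq 1/16$.}
\medskip

We borrow three ideas. From~\cite{yuen} we take the view of $\rho$ as the marginal of
a pure state, along with the observation that a good rank-$r$ estimate has almost all
the weight of $\rho$ on its support. Averaging over a Haar-random input and bounding
one operator per measurement outcome is the usual method in pure state
estimation~\cite{hayashi,harrow}. Finally, the experiment with random points is the
textbook argument known as \emph{Bayes' billiards}~\cite{bayes,bh}. What we add is the
observation that this classical argument bounds the operator in question, for all
ranks at once.

\section{The argument}

We run the algorithm on a random state. Set
\[
    s=\min\{r,\lfloor d/2\rfloor\}~,\qquad D=sd~,\qquad q=s(d-s)~,
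\]
so that $s\geq r/3$ and $D/2\leq q<D$. Let $\ket{\psi}_{XY}$ be a Haar-random unit
vector in $\C^s\otimes\C^d$, and let $\rho=\Tr_X\ketbra{\psi}{\psi}$, which has rank at
most $s\leq r$. We will show that for every \emph{fixed} state $\sigma$,
\begin{equation}\label{eq:main}
    \E\big[\one\{F(\rho,\sigma)\geq 1-\epsilon\}\,\rho^{\otimes n}\big]
    \;\preceq\; \beta\;\E\big[\rho^{\otimes n}\big]~,
    \qquad\text{where}\quad \beta=\frac{4\epsilon\,(n+D-1)}{q}
\end{equation}
and $\preceq$ is the positive semidefinite order.

This implies the theorem. The algorithm is a POVM: there are a measure $\mu$ and
operators $M_\sigma\succeq 0$ with $\int M_\sigma\,d\mu(\sigma)=I$ such that the output
has density $\Tr(M_\sigma\rho^{\otimes n})$ with respect to $\mu$. Averaging its success
probability over $\rho$ gives
\begin{align*}
    \gamma
    &\leq \int \Tr\Big(M_\sigma\,
       \E\big[\one\{F(\rho,\sigma)\geq 1-\epsilon\}\,\rho^{\otimes n}\big]\Big)\,d\mu(\sigma)\\
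    &\leq \beta\int \Tr\big(M_\sigma\,\E[\rho^{\otimes n}]\big)\,d\mu(\sigma)
    \;=\;\beta\;\leq\; 8\epsilon+\frac{24\,\epsilon n}{rd}~,
\end{align*}
which rearranges to the stated bound.\footnote{The theorem also holds under the promise
that the rank is \emph{exactly} $r$. Any state of lower rank is a limit of rank-$r$
states. The success probability
$\int\one\{F(\rho,\sigma)\geq1-\epsilon\}\Tr(M_\sigma\rho^{\otimes n})\,d\mu(\sigma)$ is
upper semicontinuous in $\rho$, by continuity of $F$ and the reverse Fatou lemma (the
integrand is at most $\Tr\, M_\sigma$). So it is still at least $\gamma$ at the limit.}

To prove~\eqref{eq:main}, fix $\sigma$ and let $Q$ project onto $d-s$ orthonormal
eigenvectors of $\sigma$ with the smallest eigenvalues. We first check that
\begin{equation}\label{eq:weight}
    F(\rho,\sigma)\geq 1-\epsilon \quad\Longrightarrow\quad \Tr(Q\rho)\leq 4\epsilon~.
\end{equation}
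Take purifications $\ket{a}$ of $\rho$ and $\ket{b}$ of $\sigma$ with
$|\langle a|b\rangle|^2\geq1-\epsilon$. Then $\ket{a}=\langle b|a\rangle\ket{b}+\ket{e}$
with $\|\ket{e}\|\leq\sqrt{\epsilon}$, and likewise with $a$ and $b$ exchanged. For any
projector $P$ on $\C^d$, applying $I\otimes P$ and the triangle inequality gives
\[
    \Big|\sqrt{\Tr(P\rho)}-\sqrt{\Tr(P\sigma)}\Big|\leq\sqrt{\epsilon}~.
\]
Choosing $P$ of rank $d-s$ with $P\rho=0$ yields $\Tr(P\sigma)\leq\epsilon$. Among
projectors of that rank, $Q$ has the least weight under $\sigma$, so
$\Tr(Q\sigma)\leq\epsilon$ too. Choosing $P=Q$ now yields
$\sqrt{\Tr(Q\rho)}\leq2\sqrt{\epsilon}$, which is~\eqref{eq:weight}.

Next, choose an orthonormal basis $\ket{1},\ldots,\ket{D}$ of $\C^s\otimes\C^d$ whose
first $q$ vectors span the range of $I\otimes Q$. Consider the following experiment, in
which all random choices are independent and uniform.
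\begin{enumerate}
    \item Drop $D-1$ points, called \emph{walls}, into $[0,1]$. They cut it into $D$
    intervals, with lengths $p_1,\ldots,p_D$ from left to right.
    \item Pick phases $\theta_1,\ldots,\theta_D\in[0,2\pi)$ and set
    $\ket{\psi}=\sum_{j}\sqrt{p_j}\,e^{i\theta_j}\ket{j}$.
    \item Drop $n$ more points, called \emph{balls}, into $[0,1]$. Let
    $H=(H_1,\ldots,H_D)$ count the balls in each of the $D$ intervals.
\end{enumerate}
Steps 1 and 2 are a standard way to sample a Haar-random unit vector,\footnote{A
Haar-random unit vector is a normalized standard complex Gaussian vector. The Gaussian
coordinates have independent uniform phases and, independently of these, i.i.d.\
exponential squared moduli. The joint density of the squared moduli depends only on their
sum, so after normalization they are uniform on the probability simplex. The same is true
of $p$, which is an affine bijective image of the sorted walls, a uniform point of
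$\{0\leq x_1\leq\cdots\leq x_{D-1}\leq1\}$.} so we may use them to compute the
expectations in~\eqref{eq:main}. In this experiment $\Tr(Q\rho)=p_1+\cdots+p_q$ is the
position of the $q$-th wall from the left. Let $A$ be the event that this position is at
most $4\epsilon$.

Let $K$ count all the points, walls and balls alike, that lie in $[0,4\epsilon]$. The
event $A$ forces $K\geq q$. Moreover, $K$ is independent of $H$. Indeed, $K$ depends only
on the set of the $n+D-1$ positions, $H$ depends only on the left-to-right order of the
labeled points, and given the set of positions every order is equally likely. Since
$\E K\leq4\epsilon(n+D-1)$, Markov's inequality gives, for every $h$,
\begin{equation}\label{eq:billiards}
    \Pr[A,\,H=h]\;\leq\;\Pr[K\geq q]\,\Pr[H=h]\;\leq\;\beta\,\Pr[H=h]~.
\end{equation}

It remains to read~\eqref{eq:billiards} as an operator inequality. For nonnegative
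integers $h=(h_1,\ldots,h_D)$ summing to $n$, let $\ket{h}$ be the normalized uniform
superposition of the strings in $\{1,\ldots,D\}^n$ in which each $j$ appears $h_j$ times.
Since $\Pr[H=h\mid p]=\binom{n}{h_1,\ldots,h_D}\prod_j p_j^{h_j}$, expanding the tensor
power gives
\[
    \ket{\psi}^{\otimes n}=\sum_h\sqrt{\Pr[H=h\mid p]}\;e^{i\,h\cdot\theta}\ket{h}~.
\]
Averaging $\ketbra{\psi}{\psi}^{\otimes n}$ over the phases removes every term
$\ketbra{h}{h'}$ with $h\neq h'$. The event $A$ depends only on $p$, so averaging over $p$
as well and using~\eqref{eq:billiards}, we get
\[
    \E\big[\one_A\,\ketbra{\psi}{\psi}^{\otimes n}\big]
    =\sum_h\Pr[A,\,H=h]\,\ketbra{h}{h}
    \;\preceq\;\beta\sum_h\Pr[H=h]\,\ketbra{h}{h}
    =\beta\;\E\big[\ketbra{\psi}{\psi}^{\otimes n}\big]~.
\]
Tracing out the $n$ copies of $X$ leaves
$\E[\one_A\,\rho^{\otimes n}]\preceq\beta\,\E[\rho^{\otimes n}]$. By~\eqref{eq:weight} we
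have $\one\{F(\rho,\sigma)\geq1-\epsilon\}\leq\one_A$, so~\eqref{eq:main} follows and the
proof is complete.

\section{Conclusion}

The $\Omega(rd/\epsilon)$ bound reduces to a count: an estimate can be accurate only if
$q=\Theta(rd)$ out of $n+D-1$ random points fall in an interval of length $4\epsilon$.
Markov's inequality can be replaced by any other tail bound for this count. For example,
the union bound $\Pr[K\geq q]\leq\binom{n+D-1}{q}(4\epsilon)^q\leq(e\beta)^q$ shows that
if $\epsilon\leq1/100$ and $n\leq rd/(300\epsilon)$, then every algorithm succeeds on our
random state with probability at most $2^{-rd/6}$.

The argument does not recover the stronger trace distance bound of~\cite{ssw}. An estimate
with trace distance error $\delta$ guarantees only $\Tr(Q\rho)=O(\delta)$ in place
of~\eqref{eq:weight}, which leads to $\Omega(rd/\delta)$. It would be interesting to know
whether a similar count can give $\Omega(rd/\delta^2)$.

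\end{document}
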